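# A Bracketing Proof of the Overfitting Asymptotics in Gaussian Energy-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the high-dimensional formulas of Catania, Decelle, Furtlehner and Seoane for the train energy, test energy and coupling error of a Gaussian energy-based model, and of their analogue of generalized cross-validation. Removing one variable at a time produces $N+1$ nearly equal random numbers that satisfy one exact monotone equation. The deterministic fixed point must therefore lie between the smallest and the largest of them. This observation replaces both the concentration of resolvent traces and the stability analysis of the fixed-point equation. One Cauchy–Schwarz estimate then gives uniqueness of the complex solution and its boundary values on the spectrum. The argument covers every aspect ratio and every continuous spectral estimator.

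## 1. Introduction

A generative model fitted to a limited dataset learns sampling noise along with structure, and its training score does not reveal how much. In ridge regression, generalized cross-validation (GCV) recovers the test error from the training error (Golub et al., 1979). Catania et al. (2025) obtained a comparable picture for the Gaussian energy-based model (GEBM). When the number of samples is proportional to the dimension, they express the energies, likelihoods and coupling error through two self-consistent equations, and they find a GCV relation between the train and test energies. These asymptotic formulas are the main theoretical result of their paper, and are the theorem proved here.

Their derivation takes its random matrix theory (RMT) from the literature. A complete proof along that route has three parts. The first is the Marchenko–Pastur law for a general covariance (Marchenko & Pastur, 1967; Silverstein, 1995), usually obtained by concentrating the resolvent trace, deriving an approximate complex equation and showing that it determines the limit. The second is its extension to traces weighted by the population covariance (Hachem et al., 2007; Ledoit & Péché, 2011). The third is the existence of boundary values on the real axis (Silverstein & Choi, 1995).

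The closest short proofs we know each treat a portion of this chain. Yaskov (2016) proves the first part for identity covariance, using martingale concentration. Benaych-Georges (2022) relates the covariance-weighted trace to the unweighted one by Stein's formula and Gaussian concentration, without identifying either limit. Longer arguments give quantitative results for more general data (Cheng & Montanari, 2022; Stark & Dörnemann, 2026).

This work replaces the chain by two elementary lemmas. The first identifies every diagonal entry of the resolvent at a negative real argument, and so handles weighted and unweighted traces together. The second is a deterministic inequality that carries the answer to the spectrum. The only RMT result we import is a bound on the extreme singular values of a standard Gaussian matrix, used to confine the eigenvalues to a compact interval.

Several ingredients are borrowed. The Schur complement formula for diagonal covariance is standard (see Knowles & Yin, 2017), and so is the use of negative arguments in ridge regression. Comparing extreme weights by monotonicity appears in the study of robust scatter estimators (Couillet et al., 2015). Our second lemma is a quantitative form of the classical uniqueness argument of Silverstein & Choi (1995), and its exponent $1/3$ is familiar from Biane (1997) and Ajanki et al. (2019). Our contribution is the bracketing argument, the $L^1$ estimate in Lemma 2, and the short proof they give together.

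## 2. Gaussian Model

**Inference problem.** The GEBM with coupling matrix $J\succ0$ has density proportional to $e^{-x^\top Jx/2}$ on $\mathbb R^N$. We observe $M$ independent samples $x_\mu$ from the model with couplings $J^*=C^{-1}$, and set $\hat C=M^{-1}\sum_\mu x_\mu x_\mu^\top$. The population matrix $C$ is deterministic. Its eigenvalues $c_1,\dots,c_N$ lie in a fixed interval $[a,b]$ with $a>0$, and their empirical distribution converges weakly to $\nu$. Limits are taken as $N\to\infty$ with $M/N\to\rho\in(0,\infty)$.

An estimate $J$ is assessed through
$$
E_{\rm train}=\frac{\operatorname{Tr}[J\hat C]}{N},\qquad
E_{\rm test}=\frac{\operatorname{Tr}[JC]}{N},\qquad
\mathcal E_{\rm J}=\frac{\|J-J^*\|_F^2}{N},
$$
and the log-likelihoods $LL_{\rm train,test}=\frac1{2N}\log\det J-\frac12E_{\rm train,test}$.

**Training dynamics.** The estimates considered by Catania et al. all have the form $J=j(\hat C)$. Under the gradient flow $\dot J=J^{-1}-\hat C$, the eigenvalue attached to a sample eigenvalue $x$ obeys $\partial_tj=1/j-x$. With $u=xj-1$ this becomes $\partial_t(ue^u)=-x^2ue^u$, so
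$$
j_t(x)=\frac{1+W_0(\mathcal Be^{-x^2t})}{x},\qquad \mathcal B\ge-1/e,
$$
where $W_0$ is the Lambert function. For zero initialization, $\mathcal B=-1/e$, this function extends continuously to $x=0$ with value $\sqrt{2t}$. The spectral $L_1$ and the $L_2$ penalties of strength $\lambda>0$ give, respectively,
$$
j(x)=\frac1{x+\lambda},\qquad j(x)=\frac{\sqrt{x^2+4\lambda}-x}{2\lambda}.
$$

**Asymptotic RMT analysis.** Write $\langle\varphi\rangle=\rho^{-1}\int\varphi(s)\,\nu(ds)$, so that $\langle1\rangle=1/\rho$. The self-consistent equations are
$$
\Lambda=\frac1{1-\Gamma},\qquad \Gamma=\Big\langle\frac{s}{z-\Lambda s}\Big\rangle. \tag{1}
$$
Call a solution *physical* if $z\ne0$, $\operatorname{Im}z\le0$ and $\operatorname{Im}(\Lambda/z)>0$. For $\rho<1$, let $\kappa>0$ be the root of $\langle s/(\kappa+s)\rangle=1$.

**Theorem.** *Let $J=j(\hat C)$, where $j$ is real and continuous on $[0,\infty)$. If $\rho>1$, continuity on $(0,\infty)$ suffices.*

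*(a) For $\operatorname{Im}z<0$, (1) has exactly one physical solution. At every $x>0$ it has continuous boundary values $\Lambda(x-i0)=\Lambda_r+i\Lambda_i$ and $\Gamma(x-i0)=\Gamma_r+i\Gamma_i$, which solve (1) at $z=x$.*

*(b) Almost surely, the spectral distribution of $\hat C$ converges weakly to a law $\bar\nu$ with mass $(1-\rho)_+$ at zero and, on $(0,\infty)$, density*
$$
\bar\nu(x)=\frac{\rho\Lambda_i}{\pi x}=\frac{\rho}{\pi x}\,\frac{\Gamma_i}{(1-\Gamma_r)^2+\Gamma_i^2}.
$$

*(c) Almost surely,*
$$
\begin{aligned}
E_{\rm train}&\to\frac\rho\pi\int_0^\infty j\,[\Lambda_r\Gamma_i+\Lambda_i\Gamma_r]\,dx,\\
E_{\rm test}&\to\frac\rho\pi\int_0^\infty j\,\Gamma_i\,dx+\mathbf 1_{\rho<1}\,\rho\kappa\,j(0),\\
\mathcal E_{\rm J}&\to\int\frac{\nu(ds)}{s^2}+\int_0^\infty\bar\nu(x)\,j\Big[j-\frac2\rho\,\frac{1-\rho+2\rho\Lambda_r}{x}\Big]dx\\
&\qquad+\mathbf 1_{\rho<1}\Big[(1-\rho)j(0)^2+2j(0)\Big(\frac{1-\rho}\kappa-\int\frac{\nu(ds)}s\Big)\Big].
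\end{aligned}
$$
*If $j>0$, then also $N^{-1}\log\det J\to\int\log j\,d\bar\nu$, which determines both log-likelihoods.*

*(d) For $j(x)=1/(x+\lambda)$, the limiting energies satisfy*
$$
E_{\rm test}=\frac{E_{\rm train}}{1-E_{\rm train}/\rho}.
$$

We approach the real axis from below so that $\Lambda_i\ge0$. For $\rho<1$, the appendix of Catania et al. gives the zero-mode term of $E_{\rm test}$ as $\kappa j(0)$. The extra factor $\rho$ is needed: for $C=I$ the coefficient must be the fraction of zero modes, $1-\rho=\rho\kappa$.

Sections 3 and 4 prove the two lemmas, and Appendix A reads the theorem off from them.

## 3. Bracketing the Fixed Point

Fix $\lambda>0$, work in an eigenbasis of $C$, and put $R=(\lambda+\hat C)^{-1}$. The function
$$
F(q_0,\dots,q_N)=q_0+\frac1M\sum_{i=1}^N\frac{c_iq_i}{\lambda+c_iq_i}
$$
is strictly increasing in each nonnegative argument. Let $\ell_N\in(0,1)$ be the unique root of $F(\ell,\dots,\ell)=1$.

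**Lemma 1.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon+1/M$. With probability at least $1-2Ne^{-M\varepsilon^2/8}$,*
$$
R_{ii}=\frac1{\lambda+c_iq_i}\quad\text{with}\quad q_i\ge0,\quad|q_i-\ell_N|\le2\delta,\qquad i=1,\dots,N.
$$

*Proof.* Write $\hat C=XX^\top$, where the $N\times M$ matrix $X$ has rows $\sqrt{c_i/M}\,\xi_i^\top$ and the $\xi_i$ are independent standard Gaussian vectors. Let $X_i$ be $X$ with row $i$ deleted, and let $X_0=X$. Define
$$
A_i=\lambda(\lambda+X_i^\top X_i)^{-1},\qquad q_0=\frac{\operatorname{Tr}A_0}M,\qquad q_i=\frac{\xi_i^\top A_i\xi_i}M\quad(i\ge1).
$$
Note that $0\preceq A_i\preceq I$.

*An exact equation.* The Schur complement formula gives
$$
\frac1{R_{ii}}=\lambda+\frac{c_i}M\,\xi_i^\top\big[I-X_i^\top(\lambda+X_iX_i^\top)^{-1}X_i\big]\xi_i=\lambda+c_iq_i.
$$
The matrices $X^\top X$ and $XX^\top$ have the same nonzero eigenvalues, so
$$
M(1-q_0)=\operatorname{Tr}[\hat CR]=\sum_i(1-\lambda R_{ii})=\sum_i\frac{c_iq_i}{\lambda+c_iq_i}. \tag{2}
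$$
This says that $F(q_0,\dots,q_N)=1$. If all the $q_i$ were above $\ell_N$, or all below it, monotonicity would contradict this equality. Hence
$$
\min_{0\le i\le N}q_i\ \le\ \ell_N\ \le\ \max_{0\le i\le N}q_i. \tag{3}
$$

*The bracket is narrow.* The difference $A_i-A_0$ has rank at most one and norm at most one, so $|\operatorname{Tr}A_i-\operatorname{Tr}A_0|\le1$. For $i\ge1$, the matrix $A_i$ is independent of $\xi_i$. If its eigenvalues are $\alpha_m$ and $|\theta|\le1/4$, then
$$
\log\mathbb E\big[e^{\theta(\xi_i^\top A_i\xi_i-\operatorname{Tr}A_i)}\,\big|\,A_i\big]=\sum_{m=1}^M\Big[-\theta\alpha_m-\tfrac12\log(1-2\theta\alpha_m)\Big]\le2\theta^2M.
$$
Markov's inequality with $\theta=\pm\varepsilon/4$ and a union bound give $\max_i|q_i-q_0|\le\delta$ with the stated probability. By (3), $|\ell_N-q_0|\le\delta$ as well. ∎

**Cross-validation at finite size.** The GCV relation is already visible. For $J=R$, equation (2) gives $q_0=1-\frac NME_{\rm train}$. It also shows that $E_{\rm train}/E_{\rm test}$ is the average of $q_1,\dots,q_N$ with weights $c_iR_{ii}$. On the event $\max_i|q_i-q_0|\le\delta$ we therefore have
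$$
\Big|\frac{E_{\rm train}}{E_{\rm test}}-\Big(1-\frac NME_{\rm train}\Big)\Big|\le\delta .
$$
Neither this bound nor its probability depends on $C$ or $\lambda$.

## 4. Reaching the Spectrum

To a physical solution attach the function
$$
h(s)=\frac{\Lambda s}{z-\Lambda s},\qquad s\in[a,b].
$$
Since $\langle h\rangle=\Lambda\Gamma$, the system (1) is the single equation $\Lambda=1+\langle h\rangle$.

**Lemma 2.** *Any two physical solutions $(z_1,\Lambda_1)$ and $(z_2,\Lambda_2)$ satisfy*
$$
|\Lambda_1-\Lambda_2|\le\langle|h_1-h_2|\rangle\le\Big(\frac{2|z_1-z_2|}{a\rho}\Big)^{1/3}.
$$

*Proof.* The first inequality follows from $\Lambda=1+\langle h\rangle$. For the second, put $w=z/\Lambda$. Then $\operatorname{Im}w<0$, and $h=s/(w-s)$ has positive imaginary part. Multiplying $\Lambda=1+\langle h\rangle$ by $w$ gives
$$
z=w+\langle s\rangle+\langle sh\rangle. \tag{4}
$$
The imaginary part of (4) is $\operatorname{Im}z=(1-\langle|h|^2\rangle)\operatorname{Im}w$, so $\langle|h|^2\rangle\le1$.

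Let $D=\langle|h_1-h_2|\rangle$. From $h_1-h_2=(w_2-w_1)h_1h_2/s$, Cauchy–Schwarz and (4), we get
$$
|w_1-w_2|\ge aD,\qquad z_1-z_2=(w_1-w_2)\big(1-\langle h_1h_2\rangle\big).
$$
Because $\langle|h_1|^2\rangle\le1$ and $\langle|h_2|^2\rangle\le1$,
$$
\operatorname{Re}\big(1-\langle h_1h_2\rangle\big)\ \ge\ \tfrac12\langle|h_1-\bar h_2|^2\rangle\ \ge\ \tfrac12\langle|h_1-h_2|^2\rangle\ \ge\ \tfrac\rho2D^2.
$$
The middle step holds because $h_1$ and $h_2$ take values in the upper half-plane, and the last is Cauchy–Schwarz. Thus $|z_1-z_2|\ge a\rho D^3/2$. ∎

Taking $z_1=z_2$ gives uniqueness. Letting both points approach the real axis gives the boundary values, with no separate treatment of spectral edges or gaps.

## 5. Discussion

The usual argument compares a random trace with its expectation, and then compares that expectation with the solution of a perturbed equation. The bracket (3) makes both comparisons unnecessary, because the random numbers satisfy an unperturbed equation and need only be close to one another. A chi-square tail bound supplies that closeness. Since Lemma 1 controls each diagonal entry, the weights $C$ and $C^{-1}$ needed for the test energy and the coupling error require no further estimate. Lemma 2 then replaces the boundary analysis, and no contour integral or analyticity of $j$ is needed.

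Gaussianity is used to make the coordinates independent in the eigenbasis of $C$, as they are in the GEBM. Appendix B, which the proof of the theorem does not use, shows that the formulas persist for other samples with concentrated quadratic forms. We do not obtain the sharper convergence rates available from the longer methods.

## Impact Statement

This paper simplifies the proof of a known mathematical result. We foresee no societal effect specific to it.

## A. Derivation of the asymptotic formulas

### A.1. General case

**Three spectral measures.** For $k\in\{-1,0,1\}$, define positive measures of bounded mass by $\int\varphi\,d\mu_{k,N}=N^{-1}\operatorname{Tr}[C^k\varphi(\hat C)]$. Then
$$
\begin{gathered}
E_{\rm train}=\int xj\,d\mu_{0,N},\qquad E_{\rm test}=\int j\,d\mu_{1,N},\qquad \frac{\log\det J}{N}=\int\log j\,d\mu_{0,N},\\
\mathcal E_{\rm J}=\frac{\operatorname{Tr}C^{-2}}N+\int j^2\,d\mu_{0,N}-2\int j\,d\mu_{-1,N}.
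\end{gathered} \tag{5}
$$
For an $N\times M$ standard Gaussian matrix $Z$ and $r>0$, all $\min(N,M)$ singular values lie in
$$
\big[\,|\sqrt M-\sqrt N|-r,\ \sqrt M+\sqrt N+r\,\big]
$$
with probability at least $1-2e^{-r^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to $\hat C=C^{1/2}ZZ^\top C^{1/2}/M$, with $r$ a small multiple of $\sqrt N$. By Borel–Cantelli, almost surely the measures are eventually carried by a fixed compact interval, which excludes zero if $\rho>1$. It therefore suffices to find their weak limits.

**The negative axis.** Let $\ell=\ell(\lambda)>0$ be the root of
$$
\ell+\Big\langle\frac{\ell s}{\lambda+\ell s}\Big\rangle=1. \tag{6}
$$
The left side is strictly increasing in $\ell$ and is the pointwise limit of $F(\ell,\dots,\ell)$, so $\ell_N\to\ell$. Lemma 1 with $\varepsilon=M^{-1/4}$ and Borel–Cantelli give, almost surely,
$$
\int\frac{\mu_{k,N}(dx)}{\lambda+x}=\frac1N\sum_ic_i^kR_{ii}\ \longrightarrow\ \int\frac{s^k\,\nu(ds)}{\lambda+\ell s}. \tag{7}
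$$
This holds for all rational $\lambda>0$ simultaneously. By the identity theorem, these values determine the Stieltjes transform of any subsequential weak limit. Compactness then shows that $\mu_{k,N}$ converges almost surely to a deterministic measure $\mu_k$. For every $\lambda>0$, the right side of (7) equals $\int\mu_k(dx)/(\lambda+x)$.

**Continuation.** On $\mathbb C\setminus[0,\infty)$ define
$$
g_k(z)=\int\frac{\mu_k(dx)}{z-x},\qquad \Lambda(z)=1-\frac1\rho+\frac{zg_0(z)}\rho .
$$
Equations (6) and (7) give $\Lambda(-\lambda)=\ell(\lambda)$. The function $\Lambda(z)/z$ is the Stieltjes transform of $(1-\rho^{-1})\delta_0+\rho^{-1}\mu_0$. This is a probability measure on $[0,\infty)$, being the limit of the spectral distribution of $X^\top X$.

Consequently $\Lambda/z$ is negative on the negative axis, is nonreal off the real axis, and has positive imaginary part when $\operatorname{Im}z<0$. In particular $z-\Lambda(z)s$ never vanishes for $s\in[a,b]$. The identity theorem therefore extends (7) to
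$$
g_k(z)=\int\frac{s^k\,\nu(ds)}{z-\Lambda(z)s}=\frac1z\int s^k\big(1+h_z(s)\big)\,\nu(ds), \tag{8}
$$
where $h_z(s)=\Lambda(z)s/(z-\Lambda(z)s)$. For $k=0$ this says $\Lambda=1+\langle h_z\rangle$. So $\Lambda$ and $\Gamma=g_1/\rho$ form a physical solution for $\operatorname{Im}z<0$, and Lemma 2 shows that it is the only one.

**Densities.** By Lemma 2, the map $z\mapsto h_z$ is uniformly continuous from the lower half-plane into $L^1(\nu)$. It thus extends continuously to the real axis. By (8), the functions $g_k$, $\Lambda$ and $\Gamma$ extend continuously to every $x>0$. The identities $(z-\Lambda s)(1+h_z)=z$ and $\Lambda(1-\Gamma)=1$ pass to the limit, so (1) holds at $z=x$. This proves (a).

Stieltjes inversion now shows that $\mu_k$ has density $\pi^{-1}\operatorname{Im}g_k(x-i0)$ on $(0,\infty)$. We have
$$
g_0=\frac{\rho\Lambda+1-\rho}z,\qquad g_1=\rho\Gamma,\qquad g_{-1}=\frac1z\Big(\int\frac{\nu(ds)}s+\Lambda g_0\Big),
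$$
where the last formula follows from (8) and $h_z/s=\Lambda/(z-\Lambda s)$. The densities of $\mu_0$, $\mu_1$ and $\mu_{-1}$ are therefore
$$
\frac{\rho\Lambda_i}{\pi x},\qquad\frac{\rho\Gamma_i}\pi,\qquad\frac{\Lambda_i\,(1-\rho+2\rho\Lambda_r)}{\pi x^2}. \tag{9}
$$

**Zero modes.** By (6), $w=\lambda/\ell$ solves $\lambda/w+\langle s/(w+s)\rangle=1$. Hence $w$ decreases to some $w_0\ge0$ as $\lambda\downarrow0$. If $w_0>0$, then $\langle s/(w_0+s)\rangle=1$, so $\rho<1$ and $w_0=\kappa$. If $w_0=0$, then $\langle1\rangle\le1$, so $\rho\ge1$. Multiplying the limit in (7) by $\lambda$ and letting $\lambda\downarrow0$ gives
$$
\mu_k(\{0\})=\int\frac{s^kw_0}{w_0+s}\,\nu(ds).
$$
There are thus no atoms for $\rho\ge1$. For $\rho<1$, the equation defining $\kappa$ gives
$$
\mu_0(\{0\})=1-\rho,\qquad\mu_1(\{0\})=\rho\kappa,\qquad\mu_{-1}(\{0\})=\int\frac{\nu(ds)}s-\frac{1-\rho}\kappa. \tag{10}
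$$
Finally, the relations $\Lambda=1/(1-\Gamma)=1+\Lambda\Gamma$ yield
$$
\Lambda_i=\frac{\Gamma_i}{|1-\Gamma|^2}=\Lambda_r\Gamma_i+\Lambda_i\Gamma_r.
$$
Setting $\bar\nu=\mu_0$ and inserting (9) and (10) into (5) proves (b) and (c).

### A.2. The spectral $L_1$ penalty

For $J=R$, equations (6) and (7) give
$$
E_{\rm train}=1-\frac\lambda N\operatorname{Tr}R\ \to\ \rho(1-\ell),\qquad
E_{\rm test}\ \to\ \rho\Big\langle\frac s{\lambda+\ell s}\Big\rangle=\frac{\rho(1-\ell)}\ell .
$$
Eliminating $\ell$ proves (d) and completes the proof of the theorem. ∎

The coupling error also has a closed form here. Differentiating $\int\mu_0(dx)/(\lambda+x)=\int\nu(ds)/(\lambda+\ell s)$ in $\lambda$ evaluates $\int j^2d\mu_0$, and (5) becomes
$$
\mathcal E_{\rm J}\to\int\Big(\frac1{\lambda+\ell s}-\frac1s\Big)^2\nu(ds)+\rho\,T\,\ell'(\lambda),\qquad T=\Big\langle\frac s{(\lambda+\ell s)^2}\Big\rangle .
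$$
Differentiating (6) gives $\ell'(\lambda)=\ell T/(1+\lambda T)$. This agrees with the closed form of Catania et al., written in the variables $\alpha=1/\lambda$ and $\Lambda=\alpha\ell$, provided their $\Lambda'$ is read as $d\log\Lambda/d\log\alpha$.

## B. Extension to non-Gaussian samples

Let the samples be independent and identically distributed, and suppose that for some constant $L$ and all real matrices $B$,
$$
\mathbb E\,\big|x_\mu^\top Bx_\mu-\operatorname{Tr}[BC]\big|^4\le LN^2\|B\|^4 .
$$
Suppose also that, almost surely, the spectrum of $\hat C$ eventually lies in a fixed compact interval on which $j$ is continuous. Both assumptions hold for $x_\mu=C^{1/2}y_\mu$ and $j$ as in the theorem, when the entries of the $y_\mu$ come from a fixed i.i.d. array with mean zero, variance one and finite eighth moment (Bai & Silverstein, 2010, Lemma B.26 and Chapter 5).

Under these assumptions the theorem still holds. Appendix A uses Lemma 1 only to obtain (7), so it suffices to prove that limit. We use the classical removal of one sample (Silverstein, 1995; Bai & Zhou, 2008), with the coefficient left random as in Stark & Dörnemann (2026), and close the argument by a sign comparison.

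Let $R_\mu=(\lambda+\hat C-x_\mu x_\mu^\top/M)^{-1}$. The Sherman–Morrison formula gives $Rx_\mu=p_\mu R_\mu x_\mu$, where $p_\mu=1-x_\mu^\top Rx_\mu/M\in(0,1]$. The mean of the $p_\mu$ is $q_0=1-\operatorname{Tr}[\hat CR]/M$.

For deterministic $B$ of bounded norm, put
$$
e_\mu=N^{-1}\big(x_\mu^\top BR_\mu x_\mu-\operatorname{Tr}[BRC]\big).
$$
The matrix $R_\mu$ is independent of $x_\mu$, and $R_\mu-R$ has rank at most one and norm at most $1/\lambda$. Hence $\mathbb Ee_\mu^4=O(N^{-2})$. By Jensen's inequality and Borel–Cantelli, $M^{-1}\sum_\mu|e_\mu|\to0$ almost surely. It follows that
$$
\operatorname{Tr}[B(I-\lambda R)]=\frac1M\sum_\mu p_\mu\,x_\mu^\top BR_\mu x_\mu=q_0\operatorname{Tr}[BRC]+o(N).
$$
Choose $B=C^kQ$ with $Q=(\lambda+\ell_NC)^{-1}$. The last display rearranges to
$$
\frac1N\operatorname{Tr}[C^k(Q-R)]=(q_0-\ell_N)\,\frac1N\operatorname{Tr}[C^{k+1}QR]+o(1). \tag{11}
$$
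For $k=0$, the definitions of $q_0$ and $\ell_N$ make the left side equal to $\frac M{N\lambda}(\ell_N-q_0)$. Since $\operatorname{Tr}[CQR]\ge0$, this forces $q_0-\ell_N\to0$. The right side of (11) then vanishes in the limit for each $k$, which gives (7). ∎
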